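# Sparse Grid Spline Density Estimation with Sharp Dependence on the Sample Size and the Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuhn [1] estimated a density $f$ on the unit square by differentiating a natural bicubic spline that interpolates the empirical distribution function. If the tensor product Sobolev norm of $f$ is at most $L$, and the mesh is chosen using $L$, his bound on the mean square error at a point has order $L^{5/3}n^{-1/3}$. We change the procedure as follows, in any dimension $d$.

(a) The product grid of interpolation points is replaced by a sparse grid.

(b) Among the interpolants on this grid, the one of least norm is taken, as in [1].

(c) At each point, the level of the grid is selected from the data by comparing medians over five subsamples.

Put $\ell(t)=(1+\log t)^{d-1}$. For every $n\ge1$, every $L\ge2$ and every point of the closed unit cube, the mean square error is at most a constant times

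$$L^{4/3}\,\ell(L)^{1/6}\left(\frac{\ell(n)\,\ell(nL)}{n}\right)^{1/2}.$$

A lower bound of the same order holds for the maximum risk of every estimate, even one that uses $L$. Both constants depend only on $d$. Thus all powers and logarithms are sharp, and not knowing the norm costs only a constant factor.

With a kernel estimate in place of the spline, the corresponding theorem is proved for mixed derivatives of integer order $r$ in $L_p$, where $r$ and $p$ are known, $1\le p\le\infty$ and $r>1/p$. Finally, for Kuhn's norm, fixed $L$ and a fixed point, we find the limiting constant of the minimax risk in terms of one universal Gaussian constant.

## Introduction

There are six sections. The first solves the minimum norm problem on a sparse grid. The second bounds the kernel of the resulting spline and defines a substitute for other smoothness classes. The third bounds the bias and the variance, and the fourth proves the matching lower bound. The fifth removes the need to know the norm and contains the main result, Theorem 5.1. The sixth finds the limiting constant. An appendix shows that no choice of mesh in Kuhn's procedure improves on $n^{-1/3}$.

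Spline density estimates go back to Boneva, Kendall and Stefanov [2]. Wahba [3] obtained the univariate pointwise rate $n^{-2s/(2s+1)}$, $s=r-1/p$, for densities with $r$ derivatives in $L_p$. The result improved here is Theorem 4.2 of [1].

Sparse grids are due to Smolyak [4], and their minimum norm property is known (see [5]). The dyadic decompositions used below are standard in hyperbolic cross approximation [6]. Sparse grids were applied to densities in [7] and [8]. Densities and intensities with mixed smoothness have been studied under integrated losses in [9], [10] and [11]. For regression in tensor product spaces see [12] and [13]. For $p=2$, the pointwise power of $n$ appears in that setting in [14], so we do not claim that power as new.

Donoho and Liu [15] showed that risks for linear functionals are governed by hardest pairs of distributions, and they related density problems to white noise problems. Sections four and six follow these ideas. The selection rule of section five is Lepski's method [16] in the interval form of Goldenshluger and Nemirovski [17], combined with the median device of Nemirovski and Yudin [18].

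To our knowledge, the new results are the risk as a joint function of $n$ and $L$, its attainment without knowledge of $L$, and the limiting constant for $d\ge2$. The central step is Lemma 3.2. The usual variance bound, which replaces $f$ by its maximum, is not sharp uniformly in $n$ and $L$, because a tall density cannot stay near its maximum on thin rectangles of all shapes at once. The lemma measures this effect, and section four shows that it does so exactly.

## The Reproducing Kernel Solution on a Sparse Grid

Let $X_1,\dots,X_n$ be independent with density $f$ on $D=[0,1]^d$. Fix an integer $r\ge1$ and $1\le p\le\infty$ with

$$s=r-1/p>0,\qquad 1/p'=1-1/p .$$

Let $W$ be the space of functions with weak derivatives $\partial^\alpha g\in L_p(D)$ for all $\alpha\in\{0,\dots,r\}^d$. We use their continuous versions. Let $\|\cdot\|$ be any fixed norm equivalent to $\sum_\alpha\|\partial^\alpha g\|_p$ with $\|1\|=1$. Let $\mathcal P(L)$ be the set of densities with $\|f\|\le L$, and put

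$$R(n,L,x)=\inf_{\hat f}\ \sup_{f\in\mathcal P(L)}E|\hat f(x)-f(x)|^2,$$

where the infimum is over all estimates.

Throughout, $L\ge2$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,r,p$ and the choice of norm. For multi-indices $j,k\in\{0,1,\dots\}^d$, we write $|j|=\sum j_i$, and $j\le k$ is meant coordinatewise. With $\ell(t)=(1+\log t)^{d-1}$, define

$$T=T(L)=\big(L\,\ell(L)^{1/p'}\big)^{1/(s+1)},\qquad m=m(L)=\lfloor\log_2T\rfloor, \tag{1.1}$$

$$\Psi(n,L)=T^2\left(\frac{\ell(n)}n\right)^{\frac{2s}{2s+1}}\left(\frac{\ell(nL)}{\ell(L)}\right)^{\frac{2}{p'(2s+1)}}. \tag{1.2}$$

Our aim is to prove $R\asymp\Psi$. Since $m+1\asymp1+\log L$, we have

$$L\,2^{-sm}(m+1)^{(d-1)/p'}\asymp T\asymp 2^m. \tag{1.3}$$

Let $H_1$ be the Sobolev space on $[0,1]$ with squared norm $(\int g)^2+\int g'^2$, and let $H$ be its $d$-fold Hilbert tensor product. This is $W$ with $r=1$, $p=2$, and we call it the *Hilbert case*. In this case (1.2) is the expression in the abstract. For a bivariate density with marginals $f_1,f_2$,

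$$\|f\|^2=1+\int f_1'^2+\int f_2'^2+\iint(\partial_1\partial_2f)^2,$$

which is the quantity $\|F\|^2$ of [1].

Let $Z_j=\{a2^{-j}:1\le a\le2^j\}$ for $j\ge0$. The sparse grid of level $J$ is

$$Z(J)=\bigcup_{|j|\le J}Z_{j_1}\times\dots\times Z_{j_d}.$$

Let $F_n$ be the empirical distribution function. The *spline estimate* $\hat f_J$ solves the problem

$$\text{minimize }\|g\|\text{ over }g\in H\quad\text{subject to}\quad\int_{[0,z]}g=F_n(z),\quad z\in Z(J). \tag{1.4}$$

In $H_1$, let $V_j$ be the span of the representers of $g\mapsto\int_0^zg$, $z\in Z_j$, and let $P_j$ be the orthogonal projection on $V_j$. Since $P_jg$ is a linear function of these integrals, $P_j$ has an integral kernel $P_j(x,y)$. As a function of $y$, this kernel is a linear combination of the indicators of $[0,z]$, $z\in Z_j$. Put $Q_j=P_j-P_{j-1}$, with $P_{-1}=0$.

**Prop. 1.1** Problem (1.4) has the unique solution

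$$\hat f_J(x)=\frac1n\sum_{v=1}^nK_J(x,X_v), \tag{1.5}$$

where $K_J(x,y)=\sum_{|j|\le J}\prod_iQ_{j_i}(x_i,y_i)$.

**Proof** The spaces $V_j$ increase, so the $Q_j$ are mutually orthogonal projections. Hence $S_J=\sum_{|j|\le J}Q_{j_1}\otimes\dots\otimes Q_{j_d}$ is the orthogonal projection on $\sum_{|j|\le J}V_{j_1}\otimes\dots\otimes V_{j_d}$. This space is the span of the representers of the constraints.

The indicators of $[0,z]$, $z\in Z(J)$, are linearly independent in $L_2(D)$. So some $g\in H$ satisfies the constraints, and the unique solution is $S_Jg$. Finally, $K_J(x,\cdot)$ is a combination of these indicators, so it has the same integral against $g$ as against the empirical measure. QED

## Spline Kernels and a Substitute for Other Classes

Put $I_k=(2^{-k-1},2^{-k}]$ for an integer $k\ge0$, and $D_k=\prod_iI_{k_i}$ for a multi-index $k$. We first bound the spline kernel on these boxes.

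**Prop. 2.1** If $|y_i-x_i|\in I_{k_i}$ for every $i$, then

$$|K_J(x,y)|\lesssim2^{|k|}\,2^{-\frac34(|k|-J)_+}.$$

**Proof** Begin in one dimension. Let $h=2^{-j}$ and $u=P_j(\cdot,y)$. The average $v_a$ of $u$ over the $a$-th cell is $1/h$ for the cell $a_0$ containing $y$, and zero for the other cells. Since $u$ minimizes $\int u'^2$ given these averages, its primitive is a natural cubic spline. The numbers $w_a=u'(ah)$ therefore satisfy the usual equations

$$w_{a-1}+4w_a+w_{a+1}=6(v_{a+1}-v_a)/h\quad(0<a<2^j),\qquad w_0=w_{2^j}=0.$$

By the Neumann series, the inverse matrix has entries at most $2^{-|a-a'|}$ in absolute value. Thus $|w_a|\lesssim h^{-2}2^{-|a-a_0|}$. On the $a$-th cell $u'$ is linear, so $|u-v_a|\le h\max(|w_{a-1}|,|w_a|)$.

It follows that $|P_j(x,y)|\lesssim2^j(1+2^j|x-y|)^{-2}$, and the same holds for $Q_j$. For $|x-y|\in I_k$ this gives $|Q_j(x,y)|\lesssim2^k2^{-|j-k|}$. In $d$ dimensions we obtain

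$$|K_J(x,y)|\lesssim2^{|k|}\sum_{|j|\le J}2^{-\sum_i|j_i-k_i|}.$$

Use $\sum_i|j_i-k_i|\ge(|k|-J)_+$ on three quarters of the exponent, and sum the remaining quarter over $j$. QED

For general $r$ and $p$ we use another kernel. Let $\mu$ be a probability measure on $[0,2^{-j}]$. Let $\Pi_j\mu$ be the function that vanishes off $I_j$, is a polynomial of degree less than $r$ on $I_j$, and has the same moments of orders $0,\dots,r-1$ as $\mu$. It exists and is unique because the Gram matrix of the monomials is nonsingular. By scaling,

$$|\Pi_j\mu|\le C_r2^j. \tag{2.1}$$

Put $\Pi_{-1}\mu=0$ and $\psi_j=\Pi_j\delta_0-\Pi_{j-1}\delta_0$, where $\delta_0$ is the unit mass at zero. For a multi-index $j$, put $\psi_j(t)=\prod_i\psi_{j_i}(t_i)$.

Given $x$, let $\sigma_i=1$ if $x_i\le1/2$ and $\sigma_i=-1$ otherwise. The map $\tau(t)=(x_i+\sigma_it_i/2)_i$ takes $D$ into $D$. The *kernel estimate* is (1.5) with

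$$K_J(x,\tau(t))=2^d\sum_{|j|\le J}\psi_j(t),\qquad K_J(x,y)=0\ \text{ for }y\notin\tau(D).$$

Only indices $j\in k+\{0,1\}^d$ contribute on $D_k$. Hence

$$|K_J(x,\tau(t))|\lesssim2^{|k|}\,1\{|k|\le J\},\qquad t\in D_k. \tag{2.2}$$

From now on, $\hat f_J$ means the spline estimate in the Hilbert case and the kernel estimate otherwise.

## Upper Bounds on the Error

Fix $f\in\mathcal P(L)$ and $x\in D$. For the kernel estimate, let $g=f\circ\tau$. For the spline, extend $f$ to be even and 2-periodic in each variable, which preserves mixed first derivatives in $L_2$. Then let $g$ be any of the $2^d$ functions $t\mapsto f(x_1\pm t_1,\dots,x_d\pm t_d)$ on $D$. In all cases

$$g\ge0,\qquad g(0)=f(x),\qquad\int_Dg\le2^d,\qquad\|g\|\lesssim L. \tag{3.1}$$

Let $I_0^*=I_0$, and $I_j^*=I_j\cup I_{j-1}$ for $j\ge1$. A univariate *atom of level $j$* is a function supported on $I_j^*$ and bounded in absolute value by $2C_r2^j$. If $j\ge1$, its moments of order less than $r$ must also vanish. By (2.1), $\Pi_j\mu-\Pi_{j-1}\mu$ is such an atom.

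For a multi-index $j$, an atom of level $j$ is a tensor product of atoms of levels $j_1,\dots,j_d$. Let $\omega_j$ be the supremum of $|\int g\eta|$ over these atoms $\eta$.

**Lemma 3.1** With $\gamma=\min(1,s/2)$, for every integer $a\ge0$,

$$\sum_{|j|=a}\omega_j\lesssim\min\big\{2^a,\ L2^{-sa}(a+1)^{(d-1)/p'}\big\}\lesssim T\,2^{-\gamma|a-m|}.$$

**Proof** Each point lies in at most $2^d$ of the boxes $D_j^*=\prod_iI_{j_i}^*$. Since $\omega_j\lesssim2^{|j|}\int_{D_j^*}g$, the bound $2^a$ follows from (3.1).

The first $r$ primitives of a univariate atom of level $j\ge1$ vanish outside $I_j^*$ and at its endpoints. The last of them is $O(2^{j-rj})$, so its $L_{p'}$ norm is $O(2^{-sj})$. Integrate by parts $r$ times in each variable with $j_i\ge1$. This gives

$$\omega_j\lesssim2^{-s|j|}\sum_{\alpha\in\{0,r\}^d}\|\partial^\alpha g\|_{L_p(D_j^*)}.$$

There are at most $(a+1)^{d-1}$ indices with $|j|=a$. Hölder's inequality and the bounded overlap give the second entry of the minimum.

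For the last inequality, use the first entry when $a\le m$. When $a>m$, use the second entry, (1.3), and $a+1\le(m+1)(1+a-m)$. QED

The sum of $\int g\psi_j$ over $j\le(N,\dots,N)$ equals $\int g\,(\Pi_N\delta_0)^{\otimes d}$. By continuity and (2.1), this tends to $g(0)$. Lemma 3.1 therefore gives an absolutely convergent expansion and a bound on the height of $f$:

$$f(x)=\sum_j\int g\psi_j,\qquad f(x)\lesssim T. \tag{3.2}$$

**Prop. 3.1** For every $J\ge0$,

$$|E\hat f_J(x)-f(x)|\lesssim L2^{-sJ}(J+1)^{(d-1)/p'}.$$

**Proof** For the kernel estimate, (3.2) bounds the bias by $\sum_{|j|>J}\omega_j$, and Lemma 3.1 applies.

For the spline, let $\zeta_t$ represent evaluation at $t$ in $H_1$. A function $u$ orthogonal to $V_j$ has integral zero on each cell, so it vanishes somewhere in each cell. Hence $|u(t)|\le2^{-j/2}\|u\|$, that is, $\|\zeta_t-P_j\zeta_t\|^2\le2^{-j}$. Also $Q_0\zeta_t=1$. Thus $\zeta_t=\sum_jQ_j\zeta_t$ and $\|Q_j\zeta_t\|^2\le2^{1-j}$. Since $E\hat f_J=S_Jf$, the squared bias is at most

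$$L^2\sum_{|j|>J}\prod_i\|Q_{j_i}\zeta_{x_i}\|^2\lesssim L^22^{-J}(J+1)^{d-1}.$$

QED

The variance depends on the mass of the boxes $D_k$ with $|k|=a$. The height bound in (3.2) would give $T2^{-a}(1+a)^{d-1}$ for this mass. The next lemma removes the first $m$ levels from the logarithmic factor.

**Lemma 3.2** For every integer $a\ge0$,

$$\sum_{|k|=a}\int_{D_k}g\lesssim T\,2^{-a}\big(1+(a-m)_+\big)^{d-1}.$$

**Proof** In one dimension let $\chi_k$ be the uniform probability density on $I_k$. Since $\Pi_k\chi_k=\chi_k$,

$$\chi_k=\sum_{j=0}^k(\Pi_j\chi_k-\Pi_{j-1}\chi_k).$$

This sum has one atom of each level $j\le k$. Taking tensor products gives

$$2^{|k|+d}\int_{D_k}g\le\sum_{j\le k}\omega_j .$$

An index $j$ with $|j|=a'\le a$ lies below at most $(a-a'+1)^{d-1}$ indices $k$ with $|k|=a$. By Lemma 3.1,

$$2^a\sum_{|k|=a}\int_{D_k}g\lesssim T\sum_{a'\le a}(a-a'+1)^{d-1}2^{-\gamma|a'-m|}.$$

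Now use $a-a'+1\le(1+(a-m)_+)(1+|a'-m|)$ and sum over $a'$. QED

**Prop. 3.2** For every $J\ge0$,

$$\operatorname{Var}\hat f_J(x)\lesssim n^{-1}T2^J\big(1+(J-m)_+\big)^{d-1}.$$

**Proof** Use (2.2) for the kernel estimate. For the spline, use Prop. 2.1 and add over the $2^d$ choices of $g$. In both cases Lemma 3.2 yields

$$EK_J(x,X_1)^2\lesssim T\sum_{a\ge0}2^a\,2^{-\frac32(a-J)_+}\big(1+(a-m)_+\big)^{d-1}.$$

Each term is at most $2^{-|a-J|/2}(1+|a-J|)^{d-1}$ times the term with $a=J$. QED

Props. 3.1 and 3.2 together prove the following.

**Theorem 3.1** For $n\ge1$, $L\ge2$, $J\ge0$, $f\in\mathcal P(L)$ and $x\in D$,

$$E|\hat f_J(x)-f(x)|^2\lesssim L^22^{-2sJ}(J+1)^{2(d-1)/p'}+\frac{T2^J}{n}\big(1+(J-m)_+\big)^{d-1}.$$

To balance the two terms, put

$$z=\left[\frac n{\ell(n)}\Big(\frac{\ell(nL)}{\ell(L)}\Big)^{2/p'}\right]^{1/(2s+1)},\qquad J(n,L)=\big\lceil\log_2\big(T\max(1,z)\big)\big\rceil.$$

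**Lemma 3.3** For $J=J(n,L)$ we have $J\ge m$,

$$1+J-m\asymp1+\log n,\qquad1+J\asymp1+\log(nL),$$

and

$$L^22^{-2sJ}\ell(nL)^{2/p'}\asymp T2^J\ell(n)/n\asymp\Psi(n,L). \tag{3.3}$$

**Proof** Since $1\le\ell(nL)/\ell(L)\le\ell(n)$, we have $n^{1/(4s+2)}\lesssim z\lesssim n$. This gives $2^J\asymp Tz$ and the two logarithmic relations. If $2^J$ is replaced by $Tz$, the three quantities in (3.3) are equal, by (1.1) and (1.2). QED

**Theorem 3.2** For $n\ge1$, $L\ge2$, $f\in\mathcal P(L)$ and $x\in D$,

$$E|\hat f_{J(n,L)}(x)-f(x)|^2\lesssim\Psi(n,L).$$

**Proof** Insert Lemma 3.3 in Theorem 3.1. QED

## A Lower Bound for All Estimates

We construct a density with a peak of height of order $T$ at $x$, and then perturb it by a narrower peak. Each peak is a sum of bumps of equal volume and different shapes.

Fix a smooth function $b$ with $0\le b\le1$, equal to one on $[-1,1]$ and to zero outside $(-2,2)$. Put $b_j(y)=\prod_ib(2^{j_i}(y_i-x_i))$ for $y\in D$.

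**Lemma 4.1** Let $G$ be the sum of $b_j$ over $N\ge1$ distinct indices, all with $|j|=a$. Then

$$G(x)=N,\qquad N2^{-a}\le\int_DG\le4^dN2^{-a},\qquad\int_DG^2\lesssim N2^{-a},\qquad\|G\|\lesssim N^{1/p}2^{sa}.$$

**Proof** The first assertion is immediate. The second holds because an interval of radius $h\le1$ centered in $[0,1]$ meets $[0,1]$ in length at least $h$. For the third, use

$$\int b_jb_{k}\le4^d2^{-\sum_i\max(j_i,k_i)}=4^d2^{-a}2^{-\frac12\sum_i|j_i-k_i|}$$

and sum over $k$ and then $j$.

For the fourth, fix $y$ and $\alpha\in\{0,\dots,r\}^d$. If $\partial^\alpha b_j(y)\ne0$ and $\alpha_i>0$, then $1<2^{j_i}|y_i-x_i|<2$, which determines $j_i$. Let $u\le a$ be the sum of the coordinates so determined. At most $(a-u+1)^{d-1}$ indices contribute, each by $O(2^{ru})$. Hence $|\partial^\alpha G|\lesssim2^{ra}$. The support of $G$ has measure at most $4^dN2^{-a}$, and the bound follows. QED

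**Lemma 4.2** Let $J\ge m+4d$ and $\Gamma=\{k:|k|=J,\ \min_ik_i\ge J/(2d)\}$. Then $\#\Gamma\asymp J^{d-1}$, and for each $k\in\Gamma$,

$$\#\{j:\ j\le k,\ |j|=m\}\gtrsim\big((m+1)(J-m)/J\big)^{d-1}.$$

**Proof** The first assertion follows from $J-d\lceil J/(2d)\rceil\ge J/4$.

For the second, the real vector $t=(m/J)k$ satisfies $t_i\ge m/(2d)$ and $k_i-t_i\ge(J-m)/(2d)$. Put $\rho=\min(m,J-m)/(2d^2)$. Choose integers $j_1,\dots,j_{d-1}$ with $|j_i-t_i|\le\rho$, and determine $j_d$ by $\sum_i j_i=m$. Then $|j_d-t_d|\le(d-1)\rho$, so $0\le j\le k$.

The count is thus at least $\lfloor2\rho\rfloor^{d-1}$, and it is always at least one. Finally,

$$\max(1,\lfloor2\rho\rfloor)\gtrsim\min(m+1,J-m)\ge(m+1)(J-m)/J.$$

QED

**Theorem 4.1** For $n\ge1$, $L\ge2$ and $x\in D$, we have $R(n,L,x)\gtrsim\Psi(n,L)$.

**Proof** Take $J=J(n,L)+4d$. The relations of Lemma 3.3 still hold. Let $g$ and $h$ be the densities on $D$ proportional to

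$$\sum_{|j|=m}b_j\qquad\text{and}\qquad\sum_{k\in\Gamma}b_{k+(1,\dots,1)}$$

respectively. Lemma 4.1 and (1.3) give

$$g(x)\le2^m,\qquad\|g\|\lesssim2^{(s+1)m}(m+1)^{-(d-1)/p'}\lesssim L,$$

$$h(x)\ge2^{J-d},\qquad\|h\|\lesssim2^{(s+1)J}\ell(nL)^{-1/p'},\qquad\int h^2\lesssim2^JJ^{1-d}.$$

If $h(y)>0$, there is $k\in\Gamma$ with $|y_i-x_i|<2^{-k_i}$ for all $i$. Then $b_j(y)=1$ for all $j\le k$, and Lemma 4.2 gives $g(y)\gtrsim2^m((J-m)/J)^{d-1}$. Consequently

$$\int_{\{h>0\}}\frac{h^2}g\lesssim\frac{2^{J-m}}{(J-m)^{d-1}}\lesssim\frac{2^J}{T\ell(n)}. \tag{4.1}$$

For a small constant $\varepsilon>0$, set

$$f_0=1-\varepsilon+\varepsilon g,\qquad f_1=(1-\eta)f_0+\eta h,\qquad\eta=\varepsilon2^{-J}\Psi^{1/2}.$$

By (3.3) and $2^J\ge T$, we have $\eta\lesssim\varepsilon(\ell(n)/n)^{1/2}\lesssim\varepsilon$. Also $\eta\|h\|\lesssim\varepsilon L$ by (3.3). So for small $\varepsilon$, both $f_0$ and $f_1$ are densities with norm at most $1+L/2\le L$. By (4.1) and (3.3),

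$$\int\frac{(f_1-f_0)^2}{f_0}=\eta^2\Big(\int\frac{h^2}{f_0}-1\Big)\lesssim\frac{\varepsilon\Psi}{2^JT\ell(n)}\lesssim\frac\varepsilon n.$$

Fix $\varepsilon$, independently of $n,L,x$, so that the left side is also at most $1/(2n)$. The laws of the two samples then have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. Le Cam's two point inequality gives $R\ge(f_1(x)-f_0(x))^2/16$. Finally,

$$f_1(x)-f_0(x)\ge\eta(2^{J-d}-2^m)\ge\varepsilon2^{-d-1}\Psi^{1/2}.$$

QED

## Choosing the Level from the Data

The level $J(n,L)$, like the mesh in [1], depends on the norm of the unknown density. We now define an estimate $\tilde f$ that does not.

If $n<5$, put $\tilde f=0$. Otherwise take five disjoint subsamples of size $\lfloor n/5\rfloor$. For $l=1,2,\dots$, compute the estimate of level $J_l=J(n,2^l)$ from each subsample, and let $\bar f_l(x)$ be the median of the five values. Put

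$$\rho_l=\Psi(n,2^l)^{1/2},\qquad U_l=[\bar f_l(x)-\rho_l,\ \bar f_l(x)+\rho_l].$$

Let $\hat k$ be the least $k\ge1$ for which $\bigcap_{l\ge k}U_l$ is not empty, and let $\tilde f(x)$ be the midpoint of that intersection. If there is no such $k$, put $\tilde f(x)=0$.

Write $T_l=T(2^l)$, $m_l=m(2^l)$ and $\beta=1/(s+1)$. For $u\ge0$, (1.1) gives

$$2^{\beta u}\le T_{k+u}/T_k\le2^{\beta u}(1+u)^{d-1},\qquad0\le m_{k+u}-m_k\lesssim1+u. \tag{5.1}$$

**Lemma 5.1** If $n\ge5$, $k\ge1$, $f\in\mathcal P(2^k)$ and $u\ge0$, then

$$P\big(f(x)\notin U_{k+u}\big)\lesssim2^{-3\beta u}(1+u)^{3(d-1)}.$$

**Proof** Let $l=k+u$. Apply Theorem 3.1 with norm bound $2^k$ and level $J_l$ to one subsample, whose size is at least $n/9$.

By Lemma 3.3 for the norm bound $2^l$, the first term is $\lesssim4^{-u}\rho_l^2$. Since $1+J_l-m_k\le(1+J_l-m_l)(1+m_l-m_k)$, the second term is

$$\lesssim(T_k/T_l)(1+m_l-m_k)^{d-1}\rho_l^2 .$$

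By (5.1) and Markov's inequality, the error of one subsample estimate exceeds $\rho_l$ with probability $\lesssim2^{-\beta u}(1+u)^{d-1}$. For the error of the median to exceed $\rho_l$, at least three of the five independent errors must do so. QED

We can now prove the main result.

**Theorem 5.1** Let $d\ge1$ and $r\ge1$ be integers, $1\le p\le\infty$ and $r>1/p$. There are constants $c,C>0$, depending only on $d,r,p$ and the choice of norm, such that for all $n\ge1$, $L\ge2$ and $x\in D$,

$$c\,\Psi(n,L)\le R(n,L,x)\le\sup_{f\in\mathcal P(L)}E|\tilde f(x)-f(x)|^2\le C\,\Psi(n,L).$$

Here $\Psi$ is given by (1.2), and $\tilde f$ does not depend on $L$.

**Proof** The first inequality is Theorem 4.1, and the second holds by definition. For $n<5$, the third follows from (3.2), because then $\Psi\gtrsim T^2$.

Let $n\ge5$, $f\in\mathcal P(L)$ and $k=\lceil\log_2L\rceil$. Let $l^*$ be the least integer $\ge k$ such that $f(x)\in U_l$ for all $l\ge l^*$. It is almost surely finite by Lemma 5.1 and the Borel–Cantelli lemma.

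We have $\hat k\le l^*$, so $\tilde f(x)$ and $f(x)$ both lie in $U_{l^*}$. Moreover, $l^*=k+u+1$ implies $f(x)\notin U_{k+u}$. Therefore

$$E|\tilde f(x)-f(x)|^2\le4\rho_k^2+4\sum_{u\ge0}\rho_{k+u+1}^2\,P\big(f(x)\notin U_{k+u}\big).$$

The ratio $\Psi(n,L)/T(L)^2$ is nonincreasing in $L$. Hence $\rho_k^2\lesssim\Psi(n,L)$, and (5.1) gives $\rho_{k+u+1}^2\lesssim2^{2\beta u}(1+u)^{2(d-1)}\rho_k^2$. By Lemma 5.1 the right side is

$$\lesssim\Psi(n,L)\sum_{u\ge0}2^{-\beta u}(1+u)^{5(d-1)}\lesssim\Psi(n,L).$$

QED

**Remark** Under the hypotheses of Theorem 4.2 of [1], put $L=\max(2,\|F\|)$. Theorem 5.1 gives, with an absolute constant $C$,

$$\sup_xE|\tilde f(x)-f(x)|^2\le C\,L^{4/3}(\log L)^{1/6}\sqrt{\frac{\log(en)\,\log(nL)}{n}} .$$

**Remark** In Gaussian white noise, pointwise adaptation between classes with very different risks typically costs a logarithmic factor ([16], [19]). No such cost arises here because a density with a smaller norm bound also produces less noise. This is the factor $T_k/T_l$ in Lemma 5.1. We do not claim adaptation to $r$ or $p$. Also, since the selection depends on $x$, the function $\tilde f$ is not a single spline, whereas the Hilbert case estimate of Theorem 3.2 is.

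## The Limiting Constant

In this section we take the Hilbert case with $d\ge2$. We fix $L\ge2$ and $x\in D$, and let $n\to\infty$. Constants may now depend on $L$ and $x$. Let $\nu$ be the number of coordinates of $x$ equal to 0 or 1, and put

$$M(L,x)=\sup_{f\in\mathcal P(L)}\big[f(x)(L^2-\|f\|^2)\big]^{1/2}.$$

Suppose that one observes $dY=\theta(t)\,dt+\sigma\,d\mathcal W$ on $(0,\infty)$, where $\mathcal W$ is Brownian motion, $\theta\in L_2$ and $\int t^2\theta^2\le B^2$. Let $\kappa$ be the minimax mean square error for estimating $\int\theta$ when $\sigma=B=1$. The substitution $\theta(t)=\sigma^{3/2}B^{-1/2}\theta_1(\sigma t/B)$ shows that for general $\sigma,B>0$ the minimax risk is $\kappa\sigma B$.

Let $e_0=1$ and $e_k(t)=\sqrt2\cos\pi kt$ for $k\ge1$. For a multi-index $k$, let $e_k$ be the tensor product and put $\lambda_k=\prod_i\max(1,\pi k_i)$. If $\theta_k=\int fe_k$, then $\|f\|^2=\sum\lambda_k^2\theta_k^2$. Since $\sum\lambda_k^{-2}<\infty$, the set $\mathcal P(L)$ is compact in $C(D)$. For an interval $A=(t,t']$ with $0\le t<t'<\infty$, put

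$$\Phi_A(y)=\sum_{\lambda_k/\sqrt n\,\in A}e_k(x)e_k(y),\qquad\Lambda_n=c_x\sqrt n\,(\log\sqrt n)^{d-1},\qquad c_x=\frac{2^\nu}{\pi^d(d-1)!}.$$

**Lemma 6.1** We have $\int\Phi_A^2=\Phi_A(x)\sim|A|\Lambda_n$ and $\sup|\Phi_A|=O(\Lambda_n)$. The densities $\Phi_A^2/\int\Phi_A^2$ converge weakly to the unit mass at $x$. For $t>0$,

$$\sum_{\lambda_k>t\sqrt n}e_k(x)^2/\lambda_k^2\sim\Lambda_n/(tn). \tag{6.1}$$

**Proof** Let $N_d(t)=\sum_{\lambda_k\le t}e_k(x)^2$. In one dimension $N_1(t)=c't+O(1)$, where $c'=1/\pi$ at an interior point and $c'=2/\pi$ at an endpoint. Writing $k=(k_1,k')$ and $x=(x_1,x')$, we get

$$N_d(t)=c't\sum_{\lambda_{k'}\le t}e_{k'}(x')^2/\lambda_{k'}+O(N_{d-1}(t)).$$

Induction and partial summation give $N_d(t)\sim c_xt(\log t)^{d-1}$. This proves the first assertion and, by partial summation, (6.1). At $x=0$ it also bounds the number of terms in $\Phi_A$, which gives the bound on the supremum.

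By the Christoffel–Darboux formula, $(\cos\pi y_1-\cos\pi x_1)\sum_{k_1\le N}e_{k_1}(x_1)e_{k_1}(y_1)$ is bounded uniformly in $N$. Orthogonality in the other variables gives

$$\int\Phi_A(y)^2(\cos\pi y_1-\cos\pi x_1)^2\,dy=O\big(N_{d-1}(t'\sqrt n)\big)=o(\Lambda_n).$$

The same holds in each coordinate. Since $\cos\pi t$ is injective on $[0,1]$, weak convergence follows. QED

We next discretize the Gaussian problem. For $0<\delta<1$, let $t_i=\delta(1+\delta)^i$, and let $N$ be the least index with $t_N\ge1/\delta$. For $1\le i\le N$, put $A_i=(t_{i-1},t_i]$ and $w_i=|A_i|^{1/2}$. Let

$$\Theta(B)=\Big\{\xi\in\mathbb R^N:\sum t_i^2\xi_i^2\le B^2\Big\}.$$

Let $\kappa_\delta(\sigma,B)$ be the minimax risk for $w\cdot\xi$ over $\Theta(B)$, given one normal vector $Y$ with mean $\xi$ and covariance $\sigma^2I$.

**Lemma 6.2** (a) For $\sigma,B>0$, we have $\kappa_\delta(\sigma,B)\le\kappa\sigma B$, and $\kappa_\delta(\sigma,B)\to\kappa\sigma B$ as $\delta\to0$.

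(b) On any compact set of pairs $(\sigma,B)\in[0,\infty)^2$, there is a bounded, jointly continuous rule $\mathcal S(y,\sigma,B)$ such that

$$E\big(\mathcal S(Y,\sigma,B)-w\cdot\xi\big)^2\le\kappa\sigma B+\delta\qquad\text{for all }\xi\in\Theta(B).$$

**Proof** (a) For the inequality, restrict the white noise problem to $\theta=\sum\xi_i1_{A_i}/w_i$ and use sufficiency.

Conversely, suppose $\int t^2\theta^2\le B^2/(1+\delta)^2$. Then the numbers $\xi_i=\int_{A_i}\theta/w_i$ form a vector in $\Theta(B)$. Estimate $\int_0^\delta\theta$ by $\int_0^\delta dY$, estimate $w\cdot\xi$ by a minimax rule, and ignore $\int_{t_N}^\infty\theta$, whose absolute value is at most $B\sqrt\delta$. This gives

$$\big(\kappa\sigma B/(1+\delta)\big)^{1/2}\le\kappa_\delta(\sigma,B)^{1/2}+(\sigma+B)\sqrt\delta .$$

(b) Given $(\sigma_0,B_0)$, choose $B_1>B_0$ with $\kappa\sigma_0B_1<\kappa\sigma_0B_0+\delta$. If $\sigma_0>0$, Wald's minimax theorem provides a minimax rule on the compact set $\Theta(B_1)$ that is a posterior mean. Such a rule is bounded and continuous. If $\sigma_0=0$, use $w\cdot y$ truncated to the range of $w\cdot\xi$ on $\Theta(B_1)$.

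In either case the risk is jointly continuous in $(\xi,\sigma)$, so the rule satisfies the required bound near $(\sigma_0,B_0)$. Combine finitely many such rules by a continuous partition of unity in $(\sigma,B)$. Convexity of the loss preserves the bound. QED

**Theorem 6.1** In the Hilbert case with $d\ge2$, for fixed $L\ge2$ and $x\in D$,

$$\lim_{n\to\infty}\frac{\sqrt n}{(\log n)^{d-1}}\,R(n,L,x)=\frac{2^{\nu}\,\kappa\,M(L,x)}{2^{d-1}\pi^d(d-1)!}.$$

**Proof** We must show that $nR/\Lambda_n\to\kappa M$. Fix $\delta$, and let $u_i=\Phi_{A_i}/\|\Phi_{A_i}\|_2$ and $u=(u_1,\dots,u_N)$. These functions are orthonormal in $L_2$ and orthogonal in $H$, and they have integral zero for large $n$. Lemma 6.1 and the Schwarz inequality give, for every continuous function $g$,

$$\sup|u_i|=o(\sqrt n),\qquad\int u_iu_lg\to g(x)\,1\{i=l\}. \tag{6.2}$$

*Lower bound.* Take a strictly positive density $f_0$ with $\|f_0\|<L$. Let $\sigma^2=f_0(x)$ and $0<B^2<L^2-\|f_0\|^2$. For $\xi\in\Theta(B)$, put

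$$f_\xi=f_0+n^{-1/2}\xi\cdot u .$$

The perturbation has norm at most $B$ and tends to zero uniformly. It contains only frequencies with $\lambda_k>\delta\sqrt n$, so its inner product with $f_0$ in $H$ tends to zero uniformly in $\xi$. Hence all $f_\xi$ lie in $\mathcal P(L)$ for large $n$. Also, uniformly in $\xi$,

$$f_\xi(x)-f_0(x)=(\Lambda_n/n)^{1/2}(w\cdot\xi+o(1)).$$

By (6.2), the log likelihood ratio of $f_\xi$ to $f_0$ is, under $f_0$,

$$\xi\cdot\Delta_n-\frac{\xi\cdot\xi}{2\sigma^2}+o_P(1),\qquad\Delta_n=n^{-1/2}\sum_v\frac{u(X_v)}{f_0(X_v)},$$

and $\Delta_n$ is asymptotically centered normal with covariance $\sigma^{-2}I$. Under such an expansion, the Hájek–Le Cam asymptotic minimax theorem [20] states that the lower limit of the minimax risks for $w\cdot\xi$ over $\Theta(B)$ is at least the Gaussian minimax risk. Thus

$$\liminf nR/\Lambda_n\ge\kappa_\delta(\sigma,B).$$

Let $\delta\to0$, and take the supremum over $B$ and $f_0$. Mixing with the uniform density shows that the restrictions on $f_0$ do not change this supremum, which is $\kappa M$.

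*Upper bound.* Let $C_L$ bound all densities in $\mathcal P(L)$. Fix $K\ge1$, and put

$$B(f)=(1+\delta)\Big(L^2-\sum_{\lambda_k\le K}\lambda_k^2\theta_k^2\Big)_+^{1/2},\qquad\xi(f)=\sqrt n\int fu .$$

The Schwarz inequality gives $t_{i-1}^2\xi_i(f)^2\le\sum_{\lambda_k/\sqrt n\in A_i}\lambda_k^2\theta_k^2$. Hence $\xi(f)\in\Theta(B(f))$ once $\delta\sqrt n\ge K$. By Lemma 6.1, uniformly on $\mathcal P(L)$,

$$\Big|f(x)-\int f\Phi_{(0,\delta]}-(\Lambda_n/n)^{1/2}w\cdot\xi(f)\Big|\le\big(L\sqrt\delta+o(1)\big)(\Lambda_n/n)^{1/2}. \tag{6.3}$$

Obtain $\hat B$ by substituting the empirical cosine coefficients in $B(f)$. Let $\hat\sigma^2$ be $\tilde f(x)$ truncated to $[0,C_L]$. These estimates of $B(f)$ and $f(x)$ are uniformly consistent. Put $Y_n=n^{-1/2}\sum_vu(X_v)$. With $\mathcal S$ from Lemma 6.2(b) on $[0,\sqrt{C_L}]\times[0,2L]$, estimate $f(x)$ by

$$\frac1n\sum_v\Phi_{(0,\delta]}(X_v)+(\Lambda_n/n)^{1/2}\,\mathcal S(Y_n,\hat\sigma,\hat B).$$

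The first term is unbiased for $\int f\Phi_{(0,\delta]}$ and has variance at most $(C_L\delta+o(1))\Lambda_n/n$.

Any sequence $f_n\in\mathcal P(L)$ has a subsequence along which $f_n\to f\in\mathcal P(L)$ uniformly and $\xi(f_n)\to\xi\in\Theta(B(f))$. By (6.2) and Lindeberg's theorem, $Y_n$ then converges in law to a normal vector with mean $\xi$ and covariance $f(x)I$, which may be zero. Since $\mathcal S$ is bounded and continuous, along this subsequence

$$\limsup E\big(\mathcal S(Y_n,\hat\sigma,\hat B)-w\cdot\xi(f_n)\big)^2\le\kappa f(x)^{1/2}B(f)+\delta\le\kappa(1+\delta)M_K+\delta,$$

where

$$M_K=\max_{f\in\mathcal P(L)}\Big[f(x)\Big(L^2-\sum_{\lambda_k\le K}\lambda_k^2\theta_k^2\Big)\Big]^{1/2}.$$

With (6.3) and Minkowski's inequality, this gives

$$\limsup\,(nR/\Lambda_n)^{1/2}\le\big(\kappa(1+\delta)M_K+\delta\big)^{1/2}+(\sqrt{C_L}+L)\sqrt\delta .$$

The functions maximized in $M_K$ are continuous on a compact set and decrease with $K$, so $M_K\downarrow M$. Let $\delta\to0$ and then $K\to\infty$. QED

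**Remark** We have no closed form for $\kappa$. The minimax linear risk in its defining problem is $\int_0^\infty(1+t^2)^{-1}dt=\pi/2$. For a linear functional over a convex symmetric class in white noise, the minimax linear risk is at most $1.25$ times the minimax risk [15]. Hence $2\pi/5\le\kappa\le\pi/2$. We do not assert that the spline attains the constant of Theorem 6.1.

## Appendix

We show that the product grid of [1] had to be abandoned.

**Prop. A.1** Take the Hilbert case with $d=2$, and a nonrandom, equally spaced product grid with mesh sizes $h_1,h_2$. Suppose that $\hat f$ depends only on the relative cell frequencies and that its cell integrals equal them. Then

$$\sup_{x\in D}\ \sup_{f\in\mathcal P(2)}E|\hat f(x)-f(x)|^2\gtrsim n^{-1/3}.$$

**Proof** For the uniform density, Jensen's inequality on each cell gives

$$\int_DE(\hat f-1)^2\ge\big((h_1h_2)^{-1}-1\big)/n .$$

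Fix a smooth $\varphi\ne0$ supported in $(0,1)$, with $\int\varphi=0$, $|\varphi|\le1$ and $\int\varphi'^2\le1$. The density $1+h_i^{1/2}\varphi(y_i/h_i)$ lies in $\mathcal P(2)$ and has the same cell probabilities as the uniform density. So the maximum risk is also $\gtrsim h_i$. With $h=\max(h_1,h_2)$, it is therefore $\gtrsim h+(h^{-2}-1)/n\gtrsim n^{-1/3}$. QED
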